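\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,algorithm,algorithmic,hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\SSS}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
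\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\best}[1]{\llbracket #1\rrbracket_r}
\newcommand{\Gopt}{\GG_{(r)}^{opt}}
\newcommand{\Gnys}{\GG_{(r)}^{nys}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{Spectral-Norm Nystr\"om Approximation via Out-of-Sample Landmarks:\\ The Gaussian Kernel Is the Exception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Nystr\"om method builds a rank-$r$ approximation of an $n\times n$ kernel matrix from $m$ landmark points. When the landmarks are data points, its spectral-norm error can exceed the best rank-$r$ error by a factor of order $n/m$, however they are selected. We show that, for the Gaussian kernel, out-of-sample landmarks remove this barrier. For every data set, in every dimension and at every bandwidth, $\order(r)$ landmarks achieve the factor $\order((r+\log n)\log^2(2r))$, simultaneously in all unitarily invariant norms. The landmarks are projections of data points onto a few nested subspaces and can be found in polynomial time. We prove a lower bound of order $r+\log n$, so the spectral-norm guarantee is optimal up to $\log^2(2r)$. Finally, we show that this behavior characterizes the Gaussian kernel. For every other nonconstant continuous radial kernel that is positive definite in all dimensions, the factor $n/m$ is unavoidable wherever the landmarks are placed.
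\end{abstract}

\section{Introduction}\label{sec:intro}

Kernel machines access a data set $\x_1,\ldots,\x_n\in\R^p$ through the symmetric positive semidefinite (SPSD) matrix $\K$ with entries $K_{ij}=\kappa(\x_i,\x_j)$. The most common example is the Gaussian kernel
\begin{equation}\label{eq:gauss}
\kappa(\x,\y)=\exp(-\|\x-\y\|^2/2),
\end{equation}
where the bandwidth has been absorbed into the scale of the data. For large $n$, one replaces $\K$ by a matrix of small rank $r$. The benchmark is the truncated eigenvalue decomposition $\best{\K}$, whose spectral-norm error is the eigenvalue $\lambda_{r+1}(\K)$.

The Nystr\"om method \cite{WS} takes landmark points $\z_1,\ldots,\z_m$, forms the matrices with entries $C_{ij}=\kappa(\x_i,\z_j)$ and $W_{ij}=\kappa(\z_i,\z_j)$, and sets $\GG=\CC\W^\dagger\CC^T$. The standard reduction to rank $r$ is $\Gnys=\CC\best{\W}^\dagger\CC^T$. Pourkamali-Anaraki and Becker \cite{PB} advocate the modified reduction $\Gopt=\best{\GG}$ and prove that, for in-sample landmarks, it is at least as accurate in the trace norm. Relative-error bounds for $\Gopt$ in that norm appear in \cite{WGM,TYUC}.

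The spectral norm, which controls eigenvalue errors and the quality of preconditioners, behaves much worse. With $\order(r)$ or $\order(r\log r)$ in-sample landmarks, the general guarantee is of order $r^{-1}\sum_{j>r}\lambda_j(\K)$ \cite{MM,DKU}. This can be about $n/r$ times the optimal error. The loss is real: there are matrices on which every choice of $m$ columns loses a factor of order $n/m$ \cite{BDM,WZ}, and some of them are Gaussian kernel matrices.

These lower bounds do not cover \emph{out-of-sample} landmarks, such as K-means centroids, which often perform better in practice \cite{ZTK,PB}. The analysis in \cite{PB} treats such landmarks by comparing them with a sketch of $\K$ or with nearby data points. A comparison of this kind does not reveal how much can be gained by leaving the data set. This paper determines that gain. For the Gaussian kernel, the dependence on $n$ drops from linear to logarithmic. For all other radial kernels, it stays linear.

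\subsection{Contributions}
\begin{enumerate}
\item Algorithm \ref{alg:main} constructs $\order(r)$ landmarks for the Gaussian kernel. Theorem \ref{thm:main} shows that
\[
\|\K-\Gopt\|_2\le \order\big((r+\log n)\log^2(2r)\big)\,\lambda_{r+1}(\K),
\]
and gives the same factor in every unitarily invariant norm. There is no assumption on the dimension, diameter, coherence, or spectrum. With only $r$ landmarks, the spectral-norm factor is $\order(r^3+\log^2(2r)\log n)$.
\item Theorem \ref{thm:structure} is the underlying structural result. The data can be moved and reweighted, at a small cost in the spectral norm, so that the \emph{sum} of all eigenvalues after the $r$-th becomes $\order(r^2)\lambda_{r+1}(\K)$.
\item Theorem \ref{thm:lower} gives the lower bound $\Omega(r^2/m+\log n)$ for arbitrary landmarks. For $m=\order(r)$ and $n$ at least a fixed power of $r$, the two bounds match up to $\log^2(2r)$.
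\item Theorem \ref{thm:radial} gives the lower bound $\Omega(n/m)$ for arbitrary landmarks and every non-Gaussian radial kernel that is positive definite in all dimensions.
\end{enumerate}

To our knowledge, Theorem \ref{thm:main} is the first Nystr\"om bound with $\order(r)$ landmarks that is relative to $\lambda_{r+1}(\K)$, holds for all Gaussian kernel matrices, and grows polynomially in neither $n$ nor $p$. The closest precedent is one-dimensional: Melkman and Micchelli \cite{MeMi} showed that, for totally positive kernels on an interval, $r$ well-placed kernel sections span an optimal subspace. In higher dimensions, the bounds in \cite{ZTK,CNX} are expressed through distances from the data to the landmarks, and not through the optimal error. The alignment of landmark spaces with leading eigenfunctions is studied in \cite{Schr}.

Several ingredients have classical origins. Lemma \ref{lem:comm} is a sum rule in the spirit of \cite{HS}, and comes from the commutation relation of the Bargmann--Fock space \cite{Bar}. Lemma \ref{lem:cover} is related to spectral localization in graphs with few large eigenvalues \cite{LOT}. Our lower bounds view a combination of $m$ features as an operator of rank $m$. This device underlies Vyb\'iral's variant of the Schur product theorem \cite{Vyb}, and a related rank argument is used for coherent states in \cite{CoCh}.

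\subsection{Paper Organization}
Section \ref{sec:notation} fixes notation and states the cited tools. Section \ref{sec:insample} illustrates the in-sample barrier, and Section \ref{sec:method} describes the new landmark selection. Section \ref{sec:theory} proves the upper bounds. Section \ref{sec:lower} proves the lower bounds and treats other kernels. Section \ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:notation}

We write $\|\cdot\|$ for the norm of a vector, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\circ$ for the entrywise product. The commutator is $[\X,\Y]=\X\Y-\Y\X$. Eigenvalues are listed in descending order, and $t_+=\max(t,0)$. The quantity $\tau_r(\A)=\sum_{j>r}\lambda_j(\A^*\A)$ is the squared Frobenius distance from $\A$ to the operators of rank at most $r$. The notation $a\lesssim b$ hides an absolute constant.

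\paragraph{The feature map.} The kernel \eqref{eq:gauss} has the feature map
\[
\Phi(\x)=e^{-\|\x\|^2/2}\big(1,\ \x,\ \x^{\otimes2}/\sqrt{2!},\ \x^{\otimes3}/\sqrt{3!},\ \ldots\big),
\]
with values in the Hilbert space of sequences of symmetric tensors. Let $\A_0$ have the columns $\Phi(\x_i)$, and let $\Q$ be the orthogonal projector onto the complement of the span of the $\Phi(\z_j)$. Then
\begin{equation}\label{eq:residual}
\K=\A_0^*\A_0,\qquad \K-\GG=\A_0^*\Q\A_0,\qquad \|\K-\GG\|_2=\|\Q\A_0\|_2^2 .
\end{equation}

Given a linear subspace $U\subseteq\R^p$, write $\x=\x^U+\x^\perp$ with $\x^U\in U$ and $\x^\perp\perp U$. The feature space factors so that $\Phi(\x)=\Phi(\x^U)\otimes\Phi(\x^\perp)$. Let $\PP_U$ retain only degree $0$ of the second factor. It is the orthogonal projector onto the closed span of $\Phi(U)$, and
\begin{equation}\label{eq:proj}
\PP_U\Phi(\x)=e^{-\|\x^\perp\|^2/2}\,\Phi(\x^U).
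\end{equation}
Thus the projection of a feature is a multiple of another feature.

Let $\J_U$ be the contraction that multiplies degree $k$ of the second factor by $(k+1)^{-1/2}$. Suppose that $\A$ has columns $w_i\Phi(\x_i)$, and put $\X_\uu=\diag(\langle\uu,\x_i\rangle)$. Apply the identity $e^t-1=t\sum_{k\ge0}t^k/(k+1)!$ at $t=\langle\x_i^\perp,\x_j^\perp\rangle$. For every $\vv$, this gives
\begin{equation}\label{eq:number}
\|(\I-\PP_U)\A\vv\|^2=\sum_{\uu}\|\J_U\A\X_\uu\vv\|^2,
\end{equation}
where $\uu$ runs over an orthonormal basis of $U^\perp$. Taking $U=\{0\}$ and using the translation invariance of the kernel, we obtain for every $\z\in\R^p$
\begin{equation}\label{eq:poincare}
\dist\big(\A\vv,\R\Phi(\z)\big)^2\le\sum_{\uu}\big\|\A(\X_\uu-\langle\uu,\z\rangle\I)\vv\big\|^2 ,
\end{equation}
where $\uu$ now runs over an orthonormal basis of $\R^p$.

\paragraph{Column selection.} We use the following consequence of known results.

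\begin{lem}\label{lem:select}
Let $\A$ have finitely many columns. For a subset of them, let $\Q$ project onto the orthogonal complement of its span.
\begin{enumerate}
\item[(a)] Some subset of at most $r$ columns has $\|\Q\A\|_F^2\le(r+1)\tau_r(\A)$.
\item[(b)] Some subset of $\order(r)$ columns, computable in polynomial time, has $\|\Q\A\|_2^2\le\tau_r(\A)/r$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is the volume sampling theorem \cite{DRVW}. For (b), we use the stable-rank form \cite{CNW} of the sparsification theorem of \cite{BSS}. It states that if $\sum_i\y_i\y_i^*\preceq\I$ has trace at most $k$, where $k\ge1$, then one can find in polynomial time weights $s_i\ge0$, of which $\order(k)$ are nonzero, with $\|\sum_i(s_i-1)\y_i\y_i^*\|_2\le1/2$.

We may assume $\nu=\tau_r(\A)/r>0$. Take $\y_i=(\A\A^*+\nu\I)^{-1/2}\A\e_i$, for which the trace is at most $2r$. We get $\A\A^*\preceq2\A\diag(s_i)\A^*+\nu\I$. Multiplying on both sides by $\Q$ proves the claim.
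\end{proof}

\section{The Limitation of In-Sample Landmark Points}\label{sec:insample}

The following matrix is the usual hard case for column selection \cite{WZ}. It also shows what an out-of-sample point can do.

\begin{exa}\label{exa:simplex}
Let $\x_i=\e_i\in\R^n$, so that $\K=(1-\alpha)\I+\alpha\one\one^T$ with $\alpha=e^{-1}$. Then $\lambda_{r+1}(\K)=1-\alpha$ for $1\le r<n$. For any $m<n$ distinct in-sample landmarks, the Schur complement gives
\[
\|\K-\GG\|_2=(1-\alpha)\,\frac{1+(n-1)\alpha}{1+(m-1)\alpha}\gtrsim\frac nm\,\lambda_{r+1}(\K).
\]
The single landmark $\z=\mathbf 0$ gives $\GG=\alpha\one\one^T$, which attains the optimal error $1-\alpha$.
\end{exa}

Here each feature is the sum of a common part and a private part. The private parts have a small spectral norm but a large trace, and every in-sample landmark carries one of them. Projecting the data to the origin removes them. For general data, the directions to be removed differ from one region to another, so our construction uses a sequence of projections.

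\section{Improved Landmark Selection via Nested Projections}\label{sec:method}

Fix $1\le r<n$ and assume $\lambda=\lambda_{r+1}(\K)>0$. A \emph{configuration} is a family of at most $n$ points $\x_i$ with weights $w_i>0$. We identify it with the operator $\A$ whose columns are $w_i\Phi(\x_i)$, and write $\M=\A^*\A$. It is \emph{admissible} if $\M$ has at most $r$ eigenvalues greater than $\lambda$. Its \emph{excess} is
\[
\mathcal E(\A)=\tr(\M-\lambda\I)_+ .
\]
The input $\A_0$ is admissible. We modify configurations by removing points and by \emph{projecting} onto a subspace $U$, that is, replacing $\A$ by $\PP_U\A$. By \eqref{eq:proj}, the result is again a configuration. Neither operation increases any eigenvalue of $\M$. Hence both preserve admissibility, and neither increases the excess.

For an admissible configuration, define
\begin{equation}\label{eq:filter}
\F=\varphi(\M),\qquad \varphi(t)=(1-\lambda/t)_+,\qquad\varphi(0)=0 .
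\end{equation}
This is a smoothed projector onto the leading eigenspace. It has rank at most $r$ and satisfies
\begin{equation}\label{eq:filterfacts}
\mathbf 0\preceq\F\preceq\I,\qquad\M\F=(\M-\lambda\I)_+,\qquad \M\F-\M\F^2=\lambda\F,\qquad \|\A(\I-\F)\|_2^2\le\lambda .
\end{equation}
To each point we attach
\begin{equation}\label{eq:scores}
\psi_i=\A\F\e_i,\qquad \rho_i=\frac{(\M\F)_{ii}}{w_i^2},\qquad \epsilon_i=\sum_\uu\|\A[\X_\uu,\F]\e_i\|^2,\qquad b_i=3\|\psi_i\|^2+2\epsilon_i,
\end{equation}
where the sum is over any orthonormal basis of $\R^p$. The number $\rho_i\in[0,1]$ measures how much of $\Phi(\x_i)$ lies in the leading eigenspace. We call the point \emph{good} if $\rho_i\ge1/2$. We also use the matrices
\begin{equation}\label{eq:cov}
\SSS=\sum_i\|\psi_i\|^2\,\x_i\x_i^T,\qquad \SSS_U=\sum_i\frac{b_i}{1+\|\x_i^\perp\|^2}\,\x_i^\perp(\x_i^\perp)^T .
\end{equation}
All of these quantities are recomputed whenever the configuration changes. Finally, set
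\[
s=\lceil\log_2(2r)\rceil,\qquad \ell=\ln(8n),\qquad R=\sqrt{600s\ell}+\sqrt{2\ell},
\]
so that $R^2\lesssim\log(2r)\log n$. To \emph{cover at level $\mu$} means to find the centers of Lemma \ref{lem:cover} below and to delete all points farther than $R$ from every center.

\begin{algorithm}[t]
\caption{Nystr\"om via Nested Projections}\label{alg:main}
\textbf{Input:} data points $\x_1,\ldots,\x_n$, rank parameter $r$

\textbf{Output:} $\order(r)$ landmark points
\begin{algorithmic}[1]
\STATE Give all points weight $1$ and start with an empty pool
\STATE Cover at level $8\lambda$
\STATE Project onto the span $V$ of the centers and the $5r$ leading eigenvectors of $\SSS$
\STATE Move the good points, with their current positions and weights, to the pool
\WHILE{$V\ne\{0\}$}
\STATE Cover at level $136r\lambda$, and let $U$ be the span of the centers
\STATE As long as $\|\SSS_U\|_2>56r\lambda\ln(1+R^2)$, add a leading eigenvector of $\SSS_U$ to $U$
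\STATE Project onto $U$ and set $V=U$
\STATE Move the good points to the pool
\ENDWHILE
\STATE Delete the remaining points, and select the landmarks from the pool by Lemma \ref{lem:select}(b)
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:main} alternates between two facts. In dimension $d\ge1$, the points that are not good have excess $\order(dr\lambda)$. A configuration with such a small excess can be projected cheaply to dimension less than $d/2$, where more of its points may become good. The algorithm is deterministic and uses polynomially many arithmetic operations, elementary function evaluations, and symmetric eigenvalue decompositions. It does form all of $\K$.

\section{Main Theoretical Results}\label{sec:theory}

All configurations in this section are admissible. We begin by showing that $\F$ nearly commutes with every coordinate. The bound does not involve the large eigenvalues of $\M$.

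\begin{lem}[Commutator bound]\label{lem:comm}
For every $\uu\in\R^p$, we have $\|\A[\X_\uu,\F]\|_F^2\le r\lambda\|\uu\|^2$. In particular, if the points lie in a subspace of dimension $d$, then $\sum_i\epsilon_i\le dr\lambda$.
\end{lem}
\begin{proof}
Let $\|\uu\|=1$ and $\X=\X_\uu$. We prove $\|\A[\X,\F]\|_F^2\le\lambda\tr\F$, without using admissibility. Both sides are continuous in the points, so we may assume that the points are distinct and hence that $\M$ is invertible. Let $\A_\uu$ have the columns $w_i\partial_\uu\Phi(\x_i)$. Differentiating the kernel gives
\[
\A^*\A_\uu=[\X,\M],\qquad \A_\uu^*\A_\uu=\M-[\X,[\X,\M]] .
\]
Let $(t_j,\vv_j)$ be the eigenpairs of $\M$, in descending order, and put $\xi_{jk}=\vv_j^T\X\vv_k$. Bessel's inequality for $\A_\uu\vv_j$ and the orthonormal vectors $\A\vv_k/\sqrt{t_k}$ reads
\[
\sum_k\frac{(t_j-t_k)^2}{t_k}\,\xi_{jk}^2\le t_j-2\sum_k(t_j-t_k)\xi_{jk}^2 .
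\]
After rearranging, this is $\sum_k(t_j/t_k-t_k/t_j)\xi_{jk}^2\le1$. Multiply by $\varphi(t_j)$ and sum over $j$:
\begin{equation}\label{eq:sumrule}
\sum_{j<k}\big(\varphi(t_j)-\varphi(t_k)\big)\Big(\frac{t_j}{t_k}-\frac{t_k}{t_j}\Big)\xi_{jk}^2\le\tr\F .
\end{equation}
For $j<k$ we have $0\le\varphi(t_j)-\varphi(t_k)\le\lambda(1/t_k-1/t_j)$, and therefore
\[
\big(\varphi(t_j)-\varphi(t_k)\big)(t_j+t_k)\le\lambda\Big(\frac{t_j}{t_k}-\frac{t_k}{t_j}\Big).
\]
Since $\|\A[\X,\F]\|_F^2=\sum_{j<k}(\varphi(t_j)-\varphi(t_k))^2(t_j+t_k)\xi_{jk}^2$, the claim follows from \eqref{eq:sumrule}. For the last statement, note that $\X_\uu=\mathbf 0$ when $\uu$ is orthogonal to all the points.
\end{proof}

The first consequence is that the good points have a small tail, while the others have a small excess.

\begin{lem}[Splitting]\label{lem:split}
Suppose that the points lie in a subspace of dimension $d\ge0$. Let $\A_g$ consist of the good points and $\A_b$ of the others. Then
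\[
\tau_r(\A_g)\le4dr\lambda,\qquad \|\A_g\|_F^2\le2\,\mathcal E(\A),\qquad \mathcal E(\A_b)\le2(d+1)r\lambda .
\]
\end{lem}
\begin{proof}
The orthogonal projection of $\psi_i$ onto $\R\Phi(\x_i)$ is $\rho_i\A\e_i$. Apply \eqref{eq:poincare} with $\vv=\F\e_i$ and $\z=\x_i$. Because $(\X_\uu-\langle\uu,\x_i\rangle\I)\F\e_i=[\X_\uu,\F]\e_i$, we get
\begin{equation}\label{eq:near}
\|\psi_i\|^2-w_i^2\rho_i^2=\|\psi_i-\rho_i\A\e_i\|^2\le\epsilon_i .
\end{equation}
So a good column has squared distance at most $4\epsilon_i$ from the range of $\A\F$, which has dimension at most $r$. Lemma \ref{lem:comm} now gives the first bound. The second holds because $w_i^2\le2(\M\F)_{ii}$ for good points.

By \eqref{eq:filterfacts}, $w_i^2\rho_i=\|\psi_i\|^2+\lambda F_{ii}$. Together with \eqref{eq:near}, this yields
\[
\sum_iw_i^2\rho_i(1-\rho_i)\le\sum_i(\epsilon_i+\lambda F_{ii})\le(d+1)r\lambda .
\]
Hence the sum of $(\M\F)_{ii}=w_i^2\rho_i$ over the points that are not good is at most $2(d+1)r\lambda$. Restricting $\M-\lambda\I\preceq\M\F$ to these points shows that this sum bounds $\mathcal E(\A_b)$.
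\end{proof}

Next we confine the relevant points to a few balls. This is the only place where $n$ enters.

\begin{lem}[Covering]\label{lem:cover}
Let $\mu\ge2\lambda$, and let $k$ be the number of eigenvalues of $\M$ greater than $\mu/8$. One can choose at most $k$ of the points as centers so that the points farther than $R$ from every center form a configuration $\A_{far}$ with $\|\A_{far}\|_2^2\le\mu$.
\end{lem}
\begin{proof}
\emph{Finding one ball.} Suppose that $\|\M\|_2>2\lambda$. We claim that there is a unit vector $\vv$, supported within distance $R_0=\sqrt{600s\ell}$ of one of the points, with $\vv^T\M\vv\ge\|\M\|_2/4$.

Rescale so that $\|\M\|_2=1$. Then all $w_i\le1$, and at most $r$ eigenvalues exceed $1/2$. Let $D_{ij}=\|\x_i-\x_j\|^2$. Since $te^{-t/2}$ decreases for $t\ge2$, we have $0\le M_{ij}D_{ij}\le2\ell M_{ij}+2\ell e^{-\ell}$. Thus $\|\M\circ\D\|_2\le4\ell$.

Put $f(t)=(2t-1)_+^s$, $\B=f(\M)$, and $h(t)=\int_0^tf'(x)^2\,dx\le2s(2t-1)_+^{2s-1}$. Separate the eigenvalues according to whether $2t-1\ge1/2$, and use $\|\B\|_F\ge1$. This gives
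\[
\tr h(\M)\le2s\big(2\|\B\|_F^2+r2^{1-2s}\big)\le6s\|\B\|_F^2 .
\]
By Cauchy--Schwarz, $(f(t)-f(t'))^2\le(t-t')(h(t)-h(t'))$. Using this in the eigenbasis of $\M$,
\begin{align*}
\sum_{i,j}B_{ij}^2D_{ij}=\sum_\uu\|[\X_\uu,\B]\|_F^2
&\le\sum_\uu\big\langle[\X_\uu,h(\M)],[\X_\uu,\M]\big\rangle_F\\
&=\tr\big(h(\M)(\M\circ\D)\big)\le24s\ell\,\|\B\|_F^2 .
\end{align*}
So some nonzero column $\B\e_i$, normalized to a unit vector $\y$, satisfies $\sum_jy_j^2D_{ij}\le24s\ell$. Let $\y'$ be its restriction to the points within $R_0$ of $\x_i$. Then $\|\y-\y'\|\le1/5$. Since $\y$ lies in the range of $\B$, we have $\|\A\y\|\ge1/\sqrt2$, and so $\|\A\y'\|\ge1/\sqrt2-1/5\ge1/2$. Normalizing $\y'$ proves the claim.

\emph{Removing balls.} As long as the remaining points have a Gram matrix of norm $\Lambda_a>\mu$, apply the claim to them. This gives a center and a vector $\vv_a$. Then remove all points within $R$ of that center. The supports of the $\vv_a$ are at mutual distance at least $\sqrt{2\ell}$, where the kernel is at most $1/(8n)$. Also, $w_i^2\le\Lambda_a$ on the support of $\vv_a$. For any nonzero $\vv=\sum_a\alpha_a\vv_a$, it follows that
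\[
\vv^T\M\vv\ge\frac14\sum_a\alpha_a^2\Lambda_a-\frac1{8n}\Big(\sum_iw_i|v_i|\Big)^2\ge\frac18\sum_a\alpha_a^2\Lambda_a>\frac\mu8\|\vv\|^2 .
\]
By the min-max principle, the process stops after at most $k$ steps.
\end{proof}

The last lemma bounds the cost of the two kinds of projection in Algorithm \ref{alg:main}.

\begin{lem}[Projection]\label{lem:project}
Suppose that all points lie within distance $R$ of a subspace $U_0$.
\begin{enumerate}
\item[(a)] Let $U$ be spanned by $U_0$ and the $5r$ leading eigenvectors of $\SSS$ (all of them if $p<5r$). Then
\[
\|(\I-\PP_U)\A\|_2^2\le(20r+2R^2)\lambda .
\]
\item[(b)] Suppose that $U_0$ and the points lie in a subspace $V$ of dimension $d\ge1$, and that $\mathcal E(\A)\le4dr\lambda$. Then line 7 of Algorithm \ref{alg:main}, started at $U_0$, adds fewer than $d/4$ directions, all in $V$. The resulting $U$ satisfies
\[
\|(\I-\PP_U)\A\|_2^2\le\big(112r\ln(1+R^2)+2R^2\big)\lambda .
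\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $U\supseteq U_0$ and $\|\vv\|=1$. On the right of \eqref{eq:number}, split $\A=\A\F+\A(\I-\F)$. The second part contributes
\[
\sum_\uu\|\J_U\A(\I-\F)\X_\uu\vv\|^2\le\lambda\sum_iv_i^2\|\x_i^\perp\|^2\le\lambda R^2 .
\]
The first contributes $\sum_{i,j}v_iv_j\langle\J_U\psi_i,\J_U\psi_j\rangle\langle\x_i^\perp,\x_j^\perp\rangle$. The matrix of this form is the entrywise product of a correlation matrix with the Gram matrix of the vectors $\|\J_U\psi_i\|\x_i^\perp$. By Schur's inequality, entrywise multiplication by a correlation matrix does not increase the spectral norm. Therefore
\begin{equation}\label{eq:projerr}
\|(\I-\PP_U)\A\|_2^2\le2\Big\|\sum_i\|\J_U\psi_i\|^2\,\x_i^\perp(\x_i^\perp)^T\Big\|_2+2R^2\lambda .
\end{equation}

(a) Since $\J_U$ is a contraction, it suffices to show that $\sigma=\lambda_{5r}(\SSS)\le10r\lambda$. Assume $p\ge5r$ and $\sigma>0$. Scale the leading eigenvectors $\uu_1,\ldots,\uu_{5r}$ so that $\uu_a^T\SSS\uu_b=\delta_{ab}$. Then $\|\uu_a\|^2\le1/\sigma$.

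Let $\mathbf g=\F\M^{1/2}\boldsymbol\gamma$, where $\boldsymbol\gamma$ is a standard Gaussian vector. The entry $g_i$ has variance $\|\psi_i\|^2$. Let $\Y$ have the columns $\X_{\uu_a}\mathbf g$. Each of them differs from a vector in the range of $\F$ by $[\X_{\uu_a},\F]\M^{1/2}\boldsymbol\gamma$. Thus Lemma \ref{lem:comm} gives
\[
\E\,\tau_r(\Y)\le5r\cdot r\lambda/\sigma .
\]
For a bound in the other direction, put $\y_i=(\langle\uu_a,\x_i\rangle)_{a\le5r}$, so that $\sum_i\|\psi_i\|^2\y_i\y_i^T=\I$. Then
\[
\Y^T\Y=\sum_ig_i^2\y_i\y_i^T\succeq\mathbf H:=\sum_{i:\,|g_i|\ge\|\psi_i\|}\|\psi_i\|^2\y_i\y_i^T,\qquad\mathbf H\preceq\I .
\]
Each index belongs to the last sum with probability at least $0.3$. Hence $\E\,\tau_r(\Y)\ge\E\tr\mathbf H-r\ge r/2$. Comparing the two bounds gives $\sigma\le10r\lambda$.

(b) Sum over an orthonormal basis of $U^\perp$, and apply \eqref{eq:number} with $\vv=\F\e_i$:
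\[
\|\x_i^\perp\|^2\|\J_U\psi_i\|^2=\sum_\uu\|\J_U\A\F\X_\uu\e_i\|^2\le2\sum_\uu\|\J_U\A\X_\uu\F\e_i\|^2+2\epsilon_i\le2\|\psi_i\|^2+2\epsilon_i .
\]
So $(1+\|\x_i^\perp\|^2)\|\J_U\psi_i\|^2\le b_i$, and the matrix in \eqref{eq:projerr} is dominated by $\SSS_U$. This proves the error bound at termination.

To count the steps, note that $\sum_ib_i\le3\mathcal E(\A)+2dr\lambda\le14dr\lambda$. Consider the nonnegative potential
\[
\Psi(U)=\sum_ib_i\ln(1+\|\x_i^\perp\|^2),\qquad\Psi(U_0)\le14dr\lambda\ln(1+R^2).
\]
By concavity of the logarithm, adding a unit vector $\uu\perp U$ lowers $\Psi$ by at least $\uu^T\SSS_U\uu$. The range of $\SSS_U$ lies in $V\cap U^\perp$. Hence each step stays in $V$ and lowers $\Psi$ by more than $56r\lambda\ln(1+R^2)$, so there are fewer than $d/4$ steps.
\end{proof}

We can now describe the pool built by the algorithm.

\begin{thm}[Moving the data shrinks the tail]\label{thm:structure}
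Let the $i$-th column of $\widetilde\A$ be the weighted feature with which point $i$ enters the pool, or zero if that point is deleted. Then
\[
\|\A_0-\widetilde\A\|_2^2\lesssim(r+\log n)\log^2(2r)\,\lambda,\qquad \tau_r(\widetilde\A)\le120r^2\lambda .
\]
\end{thm}
\begin{proof}
Let $V_0=\R^p$, let $V_1\supseteq V_2\supseteq\cdots$ be the successive values of $V$, and put $d_t=\dim V_t$. The first covering has at most $r$ centers, so $d_1\le6r$.

Suppose that $d_t\ge1$. After the good points leave, the excess is at most $4d_tr\lambda$ by Lemma \ref{lem:split}. Fewer than $d_t/4$ eigenvalues can then exceed $17r\lambda$, so the next covering has fewer than $d_t/4$ centers. Lemma \ref{lem:project}(b) gives $d_{t+1}<d_t/2$. Hence there are $\order(\log(2r))$ rounds, and $\sum_{t\ge1}d_t\le12r$.

By Lemma \ref{lem:split}, the first batch of good points has $\tau_r\le4d_1r\lambda\le24r^2\lambda$. The batch in $V_{t+1}$ has squared Frobenius norm at most $8d_tr\lambda$. Adding these gives $\tau_r(\widetilde\A)\le120r^2\lambda$.

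For the first bound, write $\A_0-\widetilde\A=\sum_t\B_t+\mathbf Z$. Here $\B_t$ agrees with $(\PP_{V_{t-1}}-\PP_{V_t})\A_0$ on the columns that undergo the $t$-th projection, and is zero on the others. The operator $\mathbf Z$ holds the deleted columns as they were at deletion. The $\B_t$ have mutually orthogonal ranges, so $\|\sum_t\B_t\|_2^2\le\sum_t\|\B_t\|_2^2$. By Lemma \ref{lem:project} and the inequality $r\ln(1+R^2)\le r\ln r+R^2$,
\[
\|\B_t\|_2^2\lesssim(r+\log n)\log(2r)\,\lambda .
\]
Each covering deletes a block of columns of squared spectral norm at most $136r\lambda$. The block deleted in line 11 has excess at most $2r\lambda$, by Lemma \ref{lem:split} with $d=0$, so its squared norm is at most $3r\lambda$. These blocks are disjoint, and so $\|\mathbf Z\|_2^2\lesssim r\log(2r)\lambda$. Summing over the rounds completes the proof.
\end{proof}

\begin{thm}[Out-of-sample landmarks are nearly optimal]\label{thm:main}
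Let $\K$ be the Gaussian kernel matrix of any $n$ points in any $\R^p$, and let $1\le r<n$.
\begin{enumerate}
\item[(a)] There are $\order(r)$ landmark points in $\R^p$ such that, for every unitarily invariant norm $\|\cdot\|_{ui}$,
\[
\|\K-\Gopt\|_{ui}\lesssim(r+\log n)\log^2(2r)\,\|\K-\best{\K}\|_{ui}.
\]
\item[(b)] There are at most $r$ landmark points in $\R^p$ such that
\[
\|\K-\GG\|_2\lesssim\big(r^3+\log^2(2r)\log n\big)\,\lambda_{r+1}(\K).
\]
\end{enumerate}
\end{thm}
\begin{proof}
If $\lambda_{r+1}(\K)=0$, then at most $r$ data points give $\GG=\K$. Otherwise, each nonzero column of $\widetilde\A$ is a multiple of a feature, so selecting columns of $\widetilde\A$ selects landmarks. By \eqref{eq:residual},
\[
\|\K-\GG\|_2\le2\|\Q\widetilde\A\|_2^2+2\|\A_0-\widetilde\A\|_2^2 .
\]
Theorem \ref{thm:structure} and Lemma \ref{lem:select}(a) give part (b). With Lemma \ref{lem:select}(b), we instead have $\order(r)$ landmarks and $\|\Q\widetilde\A\|_2^2\le120r\lambda$.

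For part (a), use this second selection with rank parameter $2r$. (If $\K$ has rank at most $2r$, choose at most $2r$ data points with $\GG=\K$.) We obtain $\|\K-\GG\|_2\le L\lambda_{2r+1}(\K)$ with $L\lesssim(r+\log n)\log^2(2r)$. Thus $\lambda_j(\K-\GG)\le L\lambda_{r+j}(\K)$ for $j\le r$. Since $\mathbf 0\preceq\GG\preceq\K$, both $\lambda_j(\K-\GG)$ and $\lambda_j(\GG)$ are at most $\lambda_j(\K)$ for all $j$. Treating the first $r$ eigenvalues of $\K-\GG$ and the remaining ones separately, we get
\[
\|\K-\GG\|_{ui}\le(L+1)\|\K-\best{\K}\|_{ui},\qquad\|\GG-\best{\GG}\|_{ui}\le\|\K-\best{\K}\|_{ui}.
\]
The triangle inequality finishes the proof.
\end{proof}

\begin{remark}
The last step relies on the modified rank reduction of \cite{PB}. We make no such claim for $\Gnys$ with the landmarks of part (a). In part (b), the two reductions coincide.
\end{remark}

\section{Lower Bounds and Extension to Other Kernels}\label{sec:lower}

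In this section, $\widehat\GG$ denotes either $\Gopt$ or $\Gnys$. Both have rank at most $r$ and satisfy $\widehat\GG\preceq\GG$. Therefore
\begin{equation}\label{eq:trivial}
\|\K-\widehat\GG\|_2\ge\max\{\lambda_{r+1}(\K),\ \|\K-\GG\|_2\}.
\end{equation}

\subsection{The Gaussian Kernel}

Both terms in the factor $r+\log n$ are necessary.

\begin{thm}[Both terms are necessary]\label{thm:lower}
Let $n\ge\max(2,r^{12})$ and $r\le m\le n^{1/4}$. There are $n$ distinct points in a Euclidean space whose Gaussian kernel matrix satisfies, for every choice of $m$ landmark points,
\[
\|\K-\widehat\GG\|_2\gtrsim\Big(\frac{r^2}{m}+\log n\Big)\lambda_{r+1}(\K).
\]
\end{thm}
\begin{proof}
It suffices to give one data set for each term. By \eqref{eq:trivial}, we may assume that the term in question exceeds a large absolute constant.

We first pass from distributions to data sets. For a random point $\x$, let $\T=\E\,\Phi(\x)\Phi(\x)^*$. For $n$ independent copies, $\E\|n^{-1}\A_0\A_0^*-\T\|_F^2<1/n$. Hence there are $n$ points, distinct after a small perturbation, such that for all landmarks
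\begin{equation}\label{eq:sample}
\lambda_{r+1}(\K)/n\le\lambda_{r+1}(\T)+n^{-1/2},\qquad \|\K-\GG\|_2/n\ge\|\Q\T\Q\|_2-n^{-1/2}.
\end{equation}

\emph{The term $\log n$.} Let $k=\lfloor(\ln n)/10\rfloor$, $d=\lceil2n^{1/4}\rceil$, and $q=k/d$. Then $dq^2\le1$. Let $\x$ be uniform on $\{\pm\sigma\}^d$, where $e^{-\sigma^2}=(1-q)/(1+q)$. The operator $\T$ is a $d$-th tensor power. Its factor has nonzero eigenvalues $(1\pm e^{-2\sigma^2})/2$, whose ratio is $2q/(1+q^2)$. Thus
\[
\lambda_1(\T)\ge(1+2q)^{-d}\ge n^{-1/5},\qquad\lambda_2(\T)\le2q\lambda_1(\T),
\]
and the leading unit eigenvector $f$ is proportional to $\E\,\Phi(\x)$.

Let $\phi$ be a feature map for $\exp(-\|\x-\y\|^2/4)$. The map $\Phi(\x)\mapsto\phi(\x)\phi(\x)^*$ extends to a linear isometry into operators with the Frobenius norm. It sends every vector in the span of the landmark features to an operator of rank at most $m$. It sends $f$ to a multiple of $\E\,\phi(\x)\phi(\x)^*$. This multiple has eigenvalues $q^j(1+q^2)^{-d/2}$ with multiplicities $\binom dj$. By the Eckart--Young theorem,
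\[
\|\Q f\|^2\ge(d-m)q^2/e\ge kq/(2e).
\]
We have $\|\Q\T\Q\|_2\ge\lambda_1(\T)\|\Q f\|^2$, and $n^{-1/2}\le q\lambda_1(\T)$ for large $n$. So \eqref{eq:sample} gives
\[
\|\K-\GG\|_2\ge\tfrac13\big(k/(2e)-1\big)\lambda_{r+1}(\K).
\]

\emph{The term $r^2/m$.} Let $d=\lfloor(r-1)/3\rfloor$ and $k=\lceil c_0m/d\rceil$, where $c_0$ is a large absolute constant. Since $r^2/m$ is large, $d$ is large and $k\le d$. We first find matrices $\mathbf H_1,\ldots,\mathbf H_k\in\{\pm1\}^{d\times d}$ with $\|\mathbf H_j\|_2\lesssim\sqrt d$ and the following property:
\begin{quote}
$(\ast)$ For any $m$ matrices of rank at most one, some $\mathbf H_j$ has Frobenius distance at least $d/10$ from their span.
\end{quote}
We use Warren's theorem \cite{War} in the form given in \cite{Alon}: $N$ real polynomials of degree at most $D$ in $v\le N$ variables have at most $(8eDN/v)^v$ sign patterns. The $N=kd^2$ entries of $k$ linear combinations of $m$ rank-one matrices are cubic polynomials in $v=m(2d+k)\le3N/c_0$ variables. For large $c_0$, they have at most $2^{N/4}$ sign patterns.

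If $(\ast)$ fails, then $(\mathbf H_1,\ldots,\mathbf H_k)$ differs from one of these patterns in fewer than $N/100$ entries. Each pattern is this close to at most $2^{N/4}$ sign arrays. So independent random signs violate $(\ast)$ with probability at most $2^{-N/2}$. By the standard net argument, they violate the norm bound with probability at most $ke^{-d}$. The required matrices therefore exist.

Choose $j\le k$ and $\y\in\{\pm1\}^d$ uniformly and independently. Put $\boldsymbol\zeta=(\y,\mathbf H_j^T\y/\sqrt d)\in\R^{2d}$ and $\x=\sigma\boldsymbol\zeta$, where $\sigma=d^{-3/2}$. Since $\|\boldsymbol\zeta\|\lesssim\sqrt d$, the part of $\Phi(\x)$ of degree at least two equals
\begin{equation}\label{eq:taylor}
\sigma^2\boldsymbol\zeta\boldsymbol\zeta^T/\sqrt2+\text{a vector of norm }\order(\sigma^2).
\end{equation}
Let $f$ be a unit vector orthogonal to degrees zero and one and to the $k$ tensors $\E[\boldsymbol\zeta\boldsymbol\zeta^T\mid j]$. These are at most $1+2d+k\le r$ conditions. Given $j$, the quantity $\langle f,\boldsymbol\zeta\boldsymbol\zeta^T\rangle$ is a centered quadratic form in $\y$ whose matrix has Frobenius norm $\order(1)$. Its second moment is thus $\order(1)$. By \eqref{eq:taylor}, $\lambda_{r+1}(\T)\lesssim\sigma^4$.

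Next, let $f_j=\E[\Phi(\x)\mid j]$, so that $\T\succeq f_jf_j^*/k$. Consider the upper right $d\times d$ block of the degree-two component. For a landmark feature, this block has rank at most one. For $f_j$, it equals $\sigma^2\mathbf H_j/\sqrt{2d}$ up to an error of norm $\order(\sigma^2)$. By $(\ast)$, some $j$ has $\|\Q f_j\|^2\gtrsim\sigma^4d$. Hence
\[
\|\Q\T\Q\|_2\gtrsim\sigma^4d/k\gtrsim\sigma^4r^2/m .
\]
Finally, $n^{-1/2}\le r^{-6}\le\sigma^4$, so \eqref{eq:sample} completes the proof.
\end{proof}

\subsection{Other Radial Kernels}

By Schoenberg's theorem \cite{Scho}, the continuous radial kernels with $\kappa(\x,\x)=1$ that are positive definite in every dimension are exactly the mixtures
\begin{equation}\label{eq:mixture}
\kappa(\x,\y)=\int e^{-t\|\x-\y\|^2}\,d\pi(t),
\end{equation}
where $\pi$ is a probability measure on $[0,\infty)$. Point masses give the Gaussian kernels and the constant kernel. The Laplace, Mat\'ern, and rational quadratic kernels come from other measures. For every such measure, the points of Example \ref{exa:simplex} defeat all landmarks.

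\begin{thm}[The Gaussian kernel is the only exception]\label{thm:radial}
Suppose that $\pi$ is not a point mass, and let $\eta>0$ be the variance of $e^{-t}$ under $\pi$. Let $\K$ be the matrix of the kernel \eqref{eq:mixture} on $\e_1,\ldots,\e_n$. If $n\ge4(m+1)/\eta$ and $1\le r<n$, then every choice of $m$ landmark points satisfies
\[
\|\K-\widehat\GG\|_2\ge\frac{\eta\,n}{4(m+1)}\,\lambda_{r+1}(\K).
\]
\end{thm}
\begin{proof}
We have $\K=(1-\alpha)\I+\alpha\one\one^T$ for some $\alpha\in(0,1)$, so $0<\lambda_{r+1}(\K)\le1$. For a finitely supported signed measure $\nu$, put $\|\nu\|_t^2=\iint e^{-t\|\x-\y\|^2}d\nu(\x)\,d\nu(\y)$. Let $\bar\nu$ be the uniform probability measure on the data. Identity \eqref{eq:residual} holds for any kernel, and gives
\begin{equation}\label{eq:mean}
\|\K-\GG\|_2\ge\frac1n\one^T(\K-\GG)\one=n\min_\nu\int\|\nu-\bar\nu\|_t^2\,d\pi(t),
\end{equation}
where $\nu$ ranges over the signed measures on the landmarks.

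Fix such a $\nu$, with total mass $a$. Let $\phi_t$ be a feature map for $e^{-t\|\x-\y\|^2/2}$. The operator $\int\phi_t\phi_t^*\,d(\nu-e^{-t}\delta_{\mathbf 0})$ has rank at most $m+1$, trace $a-e^{-t}$, and Frobenius norm $\|\nu-e^{-t}\delta_{\mathbf 0}\|_t$. Hence
\[
\|\nu-e^{-t}\delta_{\mathbf 0}\|_t^2\ge\frac{(a-e^{-t})^2}{m+1}.
\]
A direct computation gives $\|\bar\nu-e^{-t}\delta_{\mathbf 0}\|_t^2=(1-e^{-2t})/n\le1/n$. Since $\int(a-e^{-t})^2d\pi(t)\ge\eta$, the triangle inequality yields
\[
\Big(\int\|\nu-\bar\nu\|_t^2\,d\pi(t)\Big)^{1/2}\ge\sqrt{\frac{\eta}{m+1}}-\frac1{\sqrt n}\ge\frac12\sqrt{\frac{\eta}{m+1}} .
\]
Combining this with \eqref{eq:mean} and \eqref{eq:trivial} proves the theorem.
\end{proof}

\begin{remark}
Fix any $m\ge r$, and consider the worst ratio $\|\K-\Gopt\|_2/\lambda_{r+1}(\K)$ over $n$-point data sets in all dimensions, with optimally placed landmarks. For the Gaussian kernel, it is $\Theta(\log n)$ by Theorems \ref{thm:main}(b) and \ref{thm:lower}. For every other nonconstant kernel of the form \eqref{eq:mixture}, it is $\Theta(n)$ by Lemma \ref{lem:select}(a) and Theorem \ref{thm:radial}.
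\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined, up to a factor $\log^2(2r)$, the worst-case spectral-norm accuracy of the fixed-rank Nystr\"om method with $\order(r)$ freely placed landmarks and the Gaussian kernel. The approximation factor is about $r+\log n$, compared with $n/r$ for in-sample landmarks. No other nonconstant kernel in Schoenberg's class admits such an improvement. Two questions remain open. The first is whether the factor $\log^2(2r)$ can be removed. The second is whether comparable landmarks can be found without forming the whole kernel matrix, which large-scale use would require.

\begin{thebibliography}{99}
\bibitem{Alon} N. Alon. Tools from higher algebra. In \emph{Handbook of Combinatorics}. Elsevier, 1995.
\bibitem{Bar} V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Comm. Pure Appl. Math.}, 14, 1961.
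\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.
\bibitem{BDM} C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. \emph{SIAM J. Comput.}, 43, 2014.
\bibitem{CNX} D. Cai, J. Nagy, and Y. Xi. Fast deterministic approximation of symmetric indefinite kernel matrices with high dimensional datasets. arXiv:2102.05215.
\bibitem{CNW} M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. In \emph{ICALP}, 2016. arXiv:1507.02268.
\bibitem{CoCh} F. Cottier and U. Chabaud. Lower bounds on coherent state rank. arXiv:2604.00766.
\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2, 2006.
\bibitem{DKU} M. Dolbeault, D. Krieg, and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. \emph{Appl. Comput. Harmon. Anal.}, 63, 2023.
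\bibitem{HS} E. M. Harrell and J. Stubbe. On trace identities and universal eigenvalue estimates for some partial differential operators. \emph{Trans. Amer. Math. Soc.}, 349, 1997.
\bibitem{LOT} J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{J. ACM}, 61, 2014.
\bibitem{MeMi} A. A. Melkman and C. A. Micchelli. Spline spaces are optimal for $L^2$ $n$-width. \emph{Illinois J. Math.}, 22, 1978.
\bibitem{MM} C. Musco and C. Musco. Recursive sampling for the Nystr\"om method. In \emph{NIPS}, 2017.
\bibitem{PB} F. Pourkamali-Anaraki and S. Becker. Improved fixed-rank Nystr\"om approximation via QR decomposition: Practical and theoretical aspects. \emph{Neurocomputing}, 2019. arXiv:1708.03218.
\bibitem{Scho} I. J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.}, 39, 1938.
\bibitem{Schr} J. Schreiber. Spectral landmarks: Alignment of landmark kernel translates with the leading eigenfunctions of a kernel operator. arXiv:2611.20336.
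\bibitem{TYUC} J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. In \emph{NIPS}, 2017.
\bibitem{Vyb} J. Vyb\'iral. A variant of Schur's product theorem and its applications. \emph{Adv. Math.}, 368, 2020.
\bibitem{WGM} S. Wang, A. Gittens, and M. W. Mahoney. Scalable kernel K-means clustering with Nystr\"om approximation: Relative-error bounds. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem{WZ} S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nystr\"om approximation via adaptive sampling. \emph{J. Mach. Learn. Res.}, 14, 2013.
\bibitem{War} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\bibitem{WS} C. K. I. Williams and M. Seeger. Using the Nystr\"om method to speed up kernel machines. In \emph{NIPS}, 2001.
\bibitem{ZTK} K. Zhang, I. W. Tsang, and J. T. Kwok. Improved Nystr\"om low-rank approximation and error analysis. In \emph{ICML}, 2008.
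\end{thebibliography}

\end{document}
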